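# The Cost of Topology Privacy for Spectral Monitoring of Large Consensus Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Suppose that a symmetric consensus network receives an impulse at one agent, and that the agents report on the response while keeping the state matrix differentially private under spectral-norm adjacency. We ask how well an administrator can then estimate the eigenvalues, weighted by their participation in the response, in Wasserstein distance. Let $\rho$ bound the non-consensus eigenvalues, let $g\le 1$ be the normalized privacy level, and let $\epsilon\le1$. If the messages are randomized independently and each uses at most $q$ consecutive states of one agent, we show that the minimax error in large networks is within absolute constants of $\rho/(q+\ln(1/g))+\rho\sqrt g$. Thus every sample-by-sample mechanism has inverse logarithmic error, however long it is observed. Suitably correlated additive noise at one agent matches, up to a constant, a trusted party that knows the whole topology. Under concentrated differential privacy, the same law holds with $g^{2/3}$ in place of $\sqrt g$.**

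## I. Introduction

The state matrix of a consensus network carries two kinds of information. Its entries reveal which agents are linked, and an operator may wish to hide them. Its eigenvalues determine how disturbances die out, and an administrator needs to monitor them. Both are inferred from the same outputs, so protecting the first must affect the second.

Katewa, Chakrabortty and Gupta [1] formulated this conflict using Differential Privacy (DP). Their agents add white Laplace noise to an impulse response, so that state matrices within spectral distance $\beta$ are $\epsilon$-indistinguishable. They examine the eigenvalue error numerically as a function of $\gamma=\beta/\epsilon$, and suggest that a better estimator could remove it. The framework is extended to general linear networks in [2]. We ask how much of this error is forced by privacy, and how much comes from privatizing each sample separately.

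Several other works protect network structure. In [3] and [4], a party holding the graph releases its Laplacian eigenvalues or a spectral approximation. The authors of [5] use noisy inputs, and those of [6] use feedback. Shaping privacy noise by linear maps goes back at least to [7], [8]. Lower bounds on the storage needed by private algorithms appear in [9].

Closest to our methods is the work on recovering a distribution from its moments. Power moments with error $\sigma$ give Wasserstein accuracy of order $1/\ln(1/\sigma)$ [10], and no better [11]. Chebyshev moments are much more stable and are used for private synthetic data in [12], while [13], [14] use multiscale noise for that purpose. However, [11] prescribes the form of the observations, and adjacency in [12]–[14] changes only a small part of the mass. In our problem the mechanism is free to choose its own nonlinear encodings, and adjacent networks may differ in every eigenvalue.

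Our main contribution is the order of the minimax error. Put $g=\gamma/\rho$, where $\rho$ bounds the non-consensus eigenvalues, and assume $g,\epsilon\le1$. Suppose each independently randomized message uses at most $q$ consecutive states of one agent. For sufficiently many agents, the Wasserstein error in the participation-weighted spectrum is of order

$$\frac{\rho}{\min\{q+\ln(1/g),\ g^{-\kappa}\}},$$

with $\kappa=1/2$ for pure DP and $\kappa=2/3$ for concentrated DP (Theorem 4.4). No logarithmic factors are lost, and the constants do not depend on the network size, the horizon or the spectral gap. To our knowledge, neither this trade-off nor its limiting rates $g^\kappa$ were previously known. The main step is an averaging argument that turns the privacy requirement alone into a lower bound for every mechanism with a short window.

## II. Problem Formulation

This section describes the network, the quantity to be monitored and the admissible mechanisms.

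### A. Mathematical Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^T/N$. $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$, and $T_l$ is the Chebyshev polynomial of degree $l$. $Lap(0,b)$ has density $e^{-|x|/b}/(2b)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The Wasserstein distance is $W(\mu,\mu')=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\mu-\mu')$. It equals the $L^1$ distance between the distribution functions.

For $s>1$, $D_s(p\|p')=\frac1{s-1}\ln\int p^sp'^{\,1-s}$ is the Rényi divergence, and $D_\infty$ is its limit. It is nondecreasing in $s$, is additive over finite or countable products, and does not increase under post-processing [15]. The Cauchy–Schwarz inequality gives the following standard bounds for any event $S$ and any third law $p''$ (see [16]):

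$$p(S)^2\le e^{D_2(p\|p')}\,p'(S), \tag{1}$$

$$D_2(p\|p')\le\tfrac32D_4(p\|p'')+D_3(p''\|p'). \tag{2}$$

### B. The Consensus Network and Its Modes

After an impulse at agent 1, the states of the $N$ agents are $x(k)=P^ke_1$, $k\ge0$. This is the model of [1] with time shifted by one step. Agent $i$ observes $x_i(k)$.

*Assumptions A1:*

(i) $P$ is symmetric and stochastic, with positive diagonal.

(ii) $\tilde P=P-J$ satisfies $\|\tilde P\|\le\rho$, where $\rho\in(0,1)$.

(iii) $N$ and $\rho$ are public.

Let $\mathcal P$ denote the convex set of topologies satisfying (i) and (ii).

*Definition 2.1: Modal measure:* If $\tilde P$ has eigenvalues $\lambda_j$ and orthonormal eigenvectors $\phi_j$, its modal measure is $\mu_P=\sum_j(e_1^T\phi_j)^2\delta_{\lambda_j}$.

This is a probability measure on $[-\rho,\rho]$, and

$$x_1(k)=\frac1N+\int\lambda^k\,d\mu_P,\qquad k\ge1. \tag{3}$$

*Remark 2.2:* The weights are the participation factors of the modes at agent 1. If $(P,e_1)$ is controllable, every eigenvalue has positive weight. If the network is vertex transitive, $\mu_P$ is the empirical eigenvalue distribution of $\tilde P$. Some weighting is unavoidable: the topologies $\rho(1\oplus Q)+(1-\rho)J$ produce the same states for every symmetric stochastic $Q$.

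### C. Differential Privacy

Let $\mathbb P_P$ be the law of everything transmitted under topology $P$. As in [1], $P,P'\in\mathcal P$ are adjacent if $\|P-P'\|\le\beta$.

*Definition 2.3: Privacy:* A mechanism satisfies *pure DP* if $D_\infty(\mathbb P_P\|\mathbb P_{P'})\le\epsilon$ for all adjacent pairs. It satisfies *concentrated DP* if $D_s(\mathbb P_P\|\mathbb P_{P'})\le s\epsilon^2/2$ for all adjacent pairs and all $s>1$.

The first notion is that of [1]. The second, from [17], is implied by the first and accommodates Gaussian noise. Throughout,

$$0<\epsilon\le1,\qquad \gamma=\beta/\epsilon,\qquad 0<g=\gamma/\rho\le1 .$$

For both notions, a chain of $j$ adjacent steps gives the same guarantee with $j\epsilon$ in place of $\epsilon$ [17]. Since $\mathcal P$ is convex and $\lfloor1/\epsilon\rfloor\beta\ge\gamma/2$, for every integer $j\ge1$ we get

$$\|P-P'\|\le\frac{j\gamma}2\ \Longrightarrow\ D_s(\mathbb P_P\|\mathbb P_{P'})\le\begin{cases}sj^2/2&\text{under either notion,}\\ j&\text{under pure DP.}\end{cases} \tag{4}$$

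### D. The Window of a Mechanism

*Definition 2.4: Window:* A mechanism has window $q$ if it transmits finitely or countably many random vectors $Z_\alpha$, independent given $P$, such that the law of $Z_\alpha$ is a measurable function of

$$v_\alpha(P)=\big(x_i(k_0),\dots,x_i(k_0+q-1)\big).$$

The agent $i$ and the time $k_0\ge1$ are fixed in advance for each $\alpha$. Window $q=\infty$ means an arbitrary randomized function of $P$, as computed by a trusted party.

*Remark 2.5:* The mechanism of [1] has window 1. So does any sample-by-sample scheme with independent randomization, including nonlinear and time-varying ones. Additive noise that is independent across agents and across blocks of $q$ samples has window $q$. Windows may overlap.

*Problem Objective:* For each notion of privacy, determine the order of

$$\mathcal E_q=\inf\ \sup_{P\in\mathcal P}\ \mathbb E\,W(\hat\mu,\mu_P),$$

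where the infimum is over private mechanisms with window $q$ and estimators $\hat\mu$ based on their messages.

## III. Differential Privacy Mechanisms

In this section we give three mechanisms that share one estimator. Only agent 1 needs to transmit.

### A. The Estimator

We recall some facts about $2\pi$-periodic functions [18]. Convolution is with respect to $d\theta/2\pi$. Define the Fejér and de la Vallée Poussin kernels

$$F_r(\theta)=\frac1r\Big|\sum_{l=0}^{r-1}e^{\mathrm il\theta}\Big|^2,\qquad V_r=2F_{2r}-F_r .$$

The kernel $V_r$ has degree less than $2r$, has $L^1$ norm at most 3, and reproduces trigonometric polynomials of degree at most $r$. Jackson's theorem therefore gives $\|f-V_r*f\|_\infty\le C\,\mathrm{Lip}(f)/r$.

All sums over $r$ below run over powers of two. Let $\bar f$ be the mean of $f$, and put $f_1=V_1*f-\bar f$ and $f_r=(V_r-V_{r/2})*f$ for $r\ge2$. Then

$$\deg f_r<2r,\qquad\|f_r\|_\infty\le C\,\mathrm{Lip}(f)/r. \tag{5}$$

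If $m$ is a power of two and $\deg f\le m$, then $f=\bar f+\sum_{r\le m}f_r$.

Put $a=2\rho$, and write $p^\circ(\theta)=p(a\cos\theta)$ for a function $p$ on $[-a,a]$.

*Lemma 3.1:* Suppose the messages determine a linear functional $Y$ on polynomials of degree at most $m$, and that for some random variable $\Xi$,

$$\Big|Y(p)-\int p\,d\mu_P\Big|\le\Xi\cdot\mathrm{Lip}(p^\circ)\quad\text{for all such }p.$$

Then there is an estimator with $W(\hat\mu,\mu_P)\le C\rho\,(1/m+\Xi)$.

*Proof:* Let $\hat\mu$ minimize, over probability measures $\mu$ on $[-\rho,\rho]$,

$$\sup\Big\{\Big|Y(p)-\int p\,d\mu\Big|:\ \deg p\le m,\ p(0)=0,\ \mathrm{Lip}(p^\circ)\le1\Big\}.$$

This is a convex problem in the first $m$ moments of $\mu$. Since $\mu_P$ is feasible, $|\int p\,d(\hat\mu-\mu_P)|\le2\Xi\,\mathrm{Lip}(p^\circ)$ whenever $\deg p\le m$.

If $\mathrm{Lip}(f)\le1$, then $f^\circ$ is even and $a$-Lipschitz. Hence $V_{\lceil m/2\rceil}*f^\circ=p^\circ$ for a polynomial $p$ of degree at most $m$, with $\mathrm{Lip}(p^\circ)\le3a$ and $|f-p|\le Ca/m$ on $[-a,a]$. Thus $\int f\,d(\hat\mu-\mu_P)\le6a\Xi+Ca/m$. ■

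When agent 1 sends $\tilde y(k)=x_1(k)+n(k)$ for $1\le k\le m$, and $p=\sum_kp_k\lambda^k$, we take $Y(p)=p_0+\sum_{k\ge1}p_k(\tilde y(k)-1/N)$. By (3),

$$Y(p)-\int p\,d\mu_P=\sum_{k=1}^mp_kn(k). \tag{6}$$

### B. Independent Noise

The first mechanism combines Laplace noise with moment matching as in [10].

*Proposition 3.2:* There is a pure DP mechanism with window 1 whose expected error is at most $C\rho/(1+\ln(1/g))$ on $\mathcal P$.

*Proof:* Telescoping gives

$$\|\tilde P^k-\tilde P'^k\|\le k\rho^{k-1}\|P-P'\|. \tag{7}$$

With independent $n(k)\sim Lap(0,mk\rho^{k-1}\gamma)$, each of the $m$ samples therefore has privacy loss at most $\epsilon/m$.

If $\mathrm{Lip}(p^\circ)\le1$, the nonconstant cosine coefficients of $p^\circ$ are at most 2 in absolute value. The absolute values of the coefficients of $T_l$ sum to at most $3^l$, so $|p_k|a^k\le3^{m+1}$ for $k\ge1$. By (6) we may take $\Xi=3^{m+1}\sum_ka^{-k}|n(k)|$, and

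$$\mathbb E\,\Xi\le6m3^mg\le6e^{2m}g/m.$$

Apply Lemma 3.1 with $m=1+\lfloor\frac12\ln(1/g)\rfloor$. ■

### C. Correlated Noise

Let $\Theta_P=\arccos(\tilde P/a)$, so that $\int p\,d\mu_P=e_1^Tp^\circ(\Theta_P)e_1$. The power series of $\arcsin$ has nonnegative coefficients. Applying (7) term by term gives, for adjacent topologies,

$$\|\Theta_P-\Theta_{P'}\|\le\frac{\beta}{\sqrt{a^2-\rho^2}}\le g\epsilon. \tag{8}$$

We use the operator Bernstein inequality.

*Lemma 3.3:* If $\varphi$ is a trigonometric polynomial of degree at most $r$ and $A,A'$ are real symmetric matrices, then $\|\varphi(A)-\varphi(A')\|\le r\|\varphi\|_\infty\|A-A'\|$.

*Proof:* See [19], §1.4. ■

Let $m$ be a power of two. For $r=1,2,4,\dots,m$ and $1\le t\le16r$, put $\theta_{r,t}=2\pi t/(16r)$ and draw independent $\xi_{r,t}\sim Lap(0,14g\sqrt{rm})$. This divides the privacy budget geometrically among scales, as in [14]. Define

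$$\nu(f)=\sum_{r\le m}\sum_t\xi_{r,t}\,f_r(\theta_{r,t}),\qquad n(k)=\nu\big((a\cos\theta)^k\big). \tag{9}$$

*Theorem 3.4:* Sending $x_1(k)+n(k)$ for $1\le k\le m$, with the noise (9), is a pure DP mechanism with window $m$. Its expected error is at most $C\rho\,(1/m+gm)$ on $\mathcal P$.

*Proof:* Fix adjacent $P,P'$, and let $\Lambda(f)=e_1^T(f(\Theta_P)-f(\Theta_{P'}))e_1$. Let $\varphi$ be a real trigonometric polynomial of degree less than $2r$. Every angle lies within $\pi/(16r)$ of a node, and $\|\varphi'\|_\infty\le2r\|\varphi\|_\infty$. Hence $\|\varphi\|_\infty\le2\max_t|\varphi(\theta_{r,t})|$. By Lemma 3.3 and (8),

$$|\Lambda(\varphi)|\le4rg\epsilon\,\max_t|\varphi(\theta_{r,t})|.$$

The Hahn–Banach theorem gives numbers $h_{r,t}$ with $\sum_t|h_{r,t}|\le4rg\epsilon$ and $\Lambda(\varphi)=\sum_th_{r,t}\varphi(\theta_{r,t})$ for all such $\varphi$. Since $\Lambda$ vanishes on constants,

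$$\Lambda(f)=\sum_{r\le m}\sum_th_{r,t}f_r(\theta_{r,t})\qquad\text{if }\deg f\le m.$$

Thus the message produced by $P$ with noise variables $\xi$ equals the one produced by $P'$ with $\xi+h$. This shift changes the log density of $\xi$ by at most

$$\sum_{r\le m}\frac{4rg\epsilon}{14g\sqrt{rm}}\le\frac{2\epsilon}{7(1-2^{-1/2})}<\epsilon,$$

which proves privacy.

The error in (6) equals $\nu(p^\circ)$. By (5), Lemma 3.1 applies with $\Xi=C\sum_{r\le m}r^{-1}\sum_t|\xi_{r,t}|$, and $\mathbb E\,\Xi\le Cgm$. ■

*Remark 3.5:*

- The noise does not depend on the states. It can be drawn in advance, and the samples can be sent in real time. After splitting $\epsilon$ in half, all other outputs may be sent as in [1].
- We chose $a=2\rho$ to obtain absolute constants. Any $a>\rho$ works if $g$ is replaced by $\gamma/\sqrt{a^2-\rho^2}$, with constants depending on $a/\rho$. Since $|n(k)|\le ka^k\Xi$, choosing $a<1$ makes the noise decay geometrically.
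- We assume exact arithmetic. Converting powers to Chebyshev polynomials is ill conditioned, so an implementation needs states and messages of high precision.

### D. A Mechanism for Concentrated Privacy

Under concentrated DP, agent 1 can do better by perturbing the square roots of smoothed spectral histograms. Put $H=\Theta_P\oplus(-\Theta_P)$, $\bar e=(e_1\oplus e_1)/\sqrt2$, and

$$b_{r,t}=\frac1{16r}\,\bar e^{\,T}F_r(\theta_{r,t}I-H)\,\bar e .$$

For each $r$ these numbers are nonnegative and sum to one. The function $F_r(\theta_{r,t}-\theta)+F_r(\theta_{r,t}+\theta)$ is even in $\theta$ and has degree less than $r$. By (3), $b_{r,t}$ is therefore an affine function of $x_1(1),\dots,x_1(r-1)$.

*Theorem 3.6:* Let $m\ge4$ be a power of two, $\sigma_r=2g\,r^{3/4}m^{1/4}$, and $G_{r,t}$ independent standard Gaussians. Sending $Z_{r,t}=\sqrt{b_{r,t}}+\sigma_rG_{r,t}$ for $r=1,2,4,\dots,m$ is a concentrated DP mechanism with window $m$. Its expected error is at most $C\rho\,(1/m+g\sqrt m+g^2m^2)$ on $\mathcal P$.

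*Proof:* We have $\sqrt{b_{r,t}}=\frac1{4r}\|\sum_{l=0}^{r-1}e^{\mathrm il\theta_{r,t}}e^{-\mathrm ilH}\bar e\|$. For adjacent topologies, the triangle inequality, the discrete Parseval identity, Lemma 3.3 and (8) give

$$\sum_t\Big(\sqrt{b_{r,t}}-\sqrt{b'_{r,t}}\Big)^2\le\frac1r\sum_{l=0}^{r-1}\big\|(e^{-\mathrm ilH}-e^{-\mathrm ilH'})\bar e\big\|^2\le(rg\epsilon)^2 .$$

The Rényi divergence of order $s$ between the two Gaussian laws is thus at most $\frac s2\sum_{r\le m}(rg\epsilon/\sigma_r)^2\le s\epsilon^2/2$.

The average over $16r$ equally spaced nodes integrates trigonometric polynomials of degree less than $16r$ exactly. Hence $\sum_t\varphi(\theta_{r,t})b_{r,t}=\bar e^{\,T}(F_r*\varphi)(H)\bar e$ if $\deg\varphi\le r$. Let $f=p^\circ$ with $\deg p\le m/4$. Using $f_r=(2F_{4r}-F_{2r})*f_r$, we obtain

$$\int p\,d\mu_P=\bar f+\sum_{r\le m/4}\Big(2\sum_tf_r(\theta_{4r,t})b_{4r,t}-\sum_tf_r(\theta_{2r,t})b_{2r,t}\Big).$$

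Define $Y(p)$ by replacing each $b_{r,t}$ with $Z_{r,t}^2$. By (5) we may take $\Xi=C\sum_{r\le m}r^{-1}\sum_t|Z_{r,t}^2-b_{r,t}|$. Since $\sum_t\sqrt{b_{r,t}}\le4\sqrt r$,

$$\mathbb E\,\Xi\le C\sum_{r\le m}\big(\sigma_r/\sqrt r+\sigma_r^2\big)\le C(g\sqrt m+g^2m^2).$$

Lemma 3.1 completes the proof. ■

## IV. Limits on Estimation Accuracy

We now show that these mechanisms have optimal order in large networks. For a symmetric stochastic $n\times n$ matrix $Q$ with $n\le N$, put

$$P[Q]=\rho\,(Q\oplus I_{N-n})+(1-\rho)J\in\mathcal P.$$

Then

$$P[Q]^k=\rho^k(Q^k\oplus I_{N-n})+(1-\rho^k)J. \tag{10}$$

For $n\ge2$, let $L_n$ be the path matrix with entries $1/2$ at $(i,i\pm1)$, $(1,1)$ and $(n,n)$. Besides $\mathbf 1$, it has the unit eigenvectors $\phi_l(i)=\sqrt{2/n}\cos(\pi l(i-\frac12)/n)$, with eigenvalues $\cos(\pi l/n)$, for $1\le l<n$.

### A. Mechanisms with a Short Window

Suppose that, on each window, the difference between two distant topologies can be imitated by a small perturbation. The perturbation may change from window to window, so a direct use of privacy would cost a constant per message. The next lemma avoids this loss by averaging, in the manner of Steinhaus's argument for difference sets.

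*Lemma 4.1:* Consider a mechanism with finite window that satisfies either notion of privacy. Let $P_w,P'_w\in\mathcal P$ depend continuously on $w\in\mathcal W=[-\eta,\eta]^q$, with $\|P_w-P_0\|\le\gamma/2$ and $\|P'_w-P'_0\|\le\gamma/2$. Suppose that for each message $\alpha$ there is $h_\alpha\in\mathbb R^q$ with $\|h_\alpha\|_1\le\eta$ such that

$$v_\alpha(P'_w)=v_\alpha(P_{w+h_\alpha})\quad\text{whenever }w,\ w+h_\alpha\in\mathcal W. \tag{11}$$

Then $D_2(\mathbb P_{P_0}\|\mathbb P_{P'_0})\le9$.

*Proof:* Let $K_\alpha(P)$ be the law of $Z_\alpha$, and put

$$A_\alpha(w)=\tfrac32D_4\big(K_\alpha(P_0)\|K_\alpha(P_w)\big),\qquad A'_\alpha(w)=D_3\big(K_\alpha(P'_w)\|K_\alpha(P'_0)\big).$$

Additivity and (4) give $\sum_\alpha A_\alpha(w)\le3$ and $\sum_\alpha A'_\alpha(w)\le3/2$ for every $w$. By (2) and (11),

$$D_2\big(K_\alpha(P_0)\|K_\alpha(P'_0)\big)\le A_\alpha(w+h_\alpha)+A'_\alpha(w)$$

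on $\mathcal W\cap(\mathcal W-h_\alpha)$. This set occupies at least a fraction $1-\|h_\alpha\|_1/(2\eta)\ge1/2$ of $\mathcal W$. Since $A_\alpha,A'_\alpha\ge0$, integration shows that the left side is at most twice the mean of $A_\alpha+A'_\alpha$ over $\mathcal W$. Summing over $\alpha$ gives the claim. ■

We apply the lemma to a path with and without its middle link. This pair adapts the cycles of [11]. We add $q$ slower modes, whose weights can imitate the missing link on any single window.

*Theorem 4.2:* Under either notion of privacy, every integer $m$ with $q<m\le N/3$ satisfies

$$\mathcal E_q\ge c\,\frac{\rho\,g^{1/m}}{m}.$$

*Proof:* Put

$$n=2m+q+1\le3m,\qquad\tau=\frac{g^{1/m}}{3000},\qquad\eta=\frac g{4q^2n^3}.$$

*Step 1: The slow modes.* For $0\le j\le q+1$, let $B_j=\{1,\dots,2m+j\}$. Let $J_j$ be the $n\times n$ matrix that averages the coordinates in $B_j$ and fixes the others. Define

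$$R=\frac12J_1+\frac1{2q}\sum_{j=2}^{q+1}J_j .$$

For $0\le j\le q$, define $u_j$ by

$$\sqrt{\omega_j}\,u_j=\frac{\mathbf 1_{B_j}}{|B_j|}-\frac{\mathbf 1_{B_{j+1}}}{|B_{j+1}|},\qquad\omega_j=\frac1{|B_j||B_{j+1}|}\ge\frac1{n^2}.$$

These vectors are orthonormal and orthogonal to $\mathbf 1$. Also, $J_lu_j$ equals $u_j$ for $l\le j$ and vanishes for $l>j$. Therefore $Ru_0=0$ and

$$Ru_j=\lambda_ju_j,\qquad\lambda_j=\frac12+\frac{j-1}{2q},\qquad1\le j\le q.$$

For $w\in[-\eta,\eta]^q$, put $w_0=-\sum_{j=1}^qw_j$ and $z_w=\sum_{j=0}^q\sqrt{\omega_j+w_j}\,u_j$. Write $z$ for its value at $w=0$, and note that $\|z_w\|=\|z\|$. Let $U_w$ be the rotation that takes $z$ to $z_w$ and fixes the orthogonal complement of their span. Then

$$\|U_w-I\|=\frac{\|z_w-z\|}{\|z\|}\le\max_{0\le j\le q}\frac{|w_j|}{\omega_j}\le qn^2\eta .$$

Consequently $R_w=U_w^TRU_w$ satisfies $\|R_w-R\|\le g/(2qn)$, $R_w\mathbf 1=\mathbf 1$ and $R_w=J_0R_wJ_0$. For $i\in B_0$, telescoping gives $J_0e_i=\mathbf 1/n+z$. Thus

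$$(R_w^k)_{i1}=\frac1n+\sum_{j=1}^q(\omega_j+w_j)\lambda_j^k,\qquad i\in B_0,\ k\ge1. \tag{12}$$

*Step 2: The two families.* Let $L=L_{2m}\oplus I_{q+1}$ and $L'=L_m\oplus L_m\oplus I_{q+1}$, and put

$$Q_w=\tau(L-J_0)+R_w,\qquad Q'_w=\tau(L'-J_0)+R_w .$$

The matrix $\tau(L-J_0)+J_1/2$ has nonnegative entries, and the same holds with $L'$. The term $J_{q+1}/(2q)$ in $R$ then makes every entry of $Q_0$ and $Q'_0$ at least $1/(2qn)$. By Step 1, $Q_w$ and $Q'_w$ are symmetric and stochastic. The topologies $P_w=P[Q_w]$ and $P'_w=P[Q'_w]$ lie within $\gamma/2$ of $P_0$ and $P'_0$, respectively.

Since $LJ_0=J_0L=J_0$, and likewise for $L'$, we have for $k\ge1$

$$Q_w^k=\tau^k(L^k-J_0)+R_w^k,\qquad Q_w'^{\,k}=\tau^k(L'^k-J_0)+R_w^k. \tag{13}$$

*Step 3: Matching one window.* Consider a message of agent $i$ whose window starts at $k_0$. If $i\notin B_0$, its states agree under $P_w$ and $P'_w$, so (11) holds with $h=0$. If $i\in B_0$, then by (10), (12) and (13) it suffices to solve the Vandermonde system

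$$\sum_{j=1}^qh_j\lambda_j^k=\Delta_k:=\tau^k(L'^k-L^k)_{i1},\qquad k_0\le k<k_0+q .$$

We have $|\Delta_k|\le\tau^k$. Moreover $\Delta_k=0$ for $k<m$, because the impulse has not yet crossed the middle link.

Let $\sum_{l=0}^{q-1}\psi_{jl}t^l$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_q$. The solution is $h_j=\lambda_j^{-k_0}\sum_l\psi_{jl}\Delta_{k_0+l}$. The nodes lie in $[1/2,1]$ with spacing $1/(2q)$, so

$$\sum_{j,l}|\psi_{jl}|\le\sum_{j=1}^q\frac{(4q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{(8q)^{q-1}}{(q-1)!}\le22^q .$$

Each nonzero $\Delta_{k_0+l}$ has $k_0+l\ge m$, so $\lambda_j^{-k_0}|\Delta_{k_0+l}|\le(2\tau)^m$. Since $m\ge2$ and $q<m$,

$$\|h\|_1\le(44\tau)^m\le\frac g{60^m}\le\frac g{108m^5}\le\eta .$$

Lemma 4.1 now gives $D_2(\mathbb P_{P_0}\|\mathbb P_{P'_0})\le9$.

*Step 4: Separating the spectra.* By (3), (10) and (13),

$$\int f\Big(\frac\lambda{\rho\tau}\Big)\,d(\mu_{P'_0}-\mu_{P_0})=f(L_m)_{11}-f(L_{2m})_{11}$$

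for every polynomial $f$. All the spectra are finite, so interpolation extends this identity to every function $f$.

Take $f(t)=(1-t^2)T_{2m}(t)$ on $[-1,1]$ and $f=0$ elsewhere. Then $\mathrm{Lip}(f)\le2+2m\le3m$. The eigenpairs of the path show that $T_{2m}(L_m)=I$ and that $T_{2m}(L_{2m})$ reverses the order of the coordinates. Hence

$$f(L_m)_{11}=(I-L_m^2)_{11}=\tfrac12,\qquad f(L_{2m})_{11}=(I-L_{2m}^2)_{1,2m}=0 .$$

It follows that $W_0:=W(\mu_{P_0},\mu_{P'_0})\ge\rho\tau/(6m)$.

Let $S$ be the event $W(\hat\mu,\mu_{P_0})<W_0/2$. Either $\mathbb P_{P_0}(S)\le1/2$, or (1) gives $\mathbb P_{P'_0}(S)\ge e^{-9}/4$. Under one of the two topologies, the error is therefore at least $W_0/2$ with probability at least $e^{-9}/4$. ■

### B. Arbitrary Mechanisms

The remaining bound is a packing argument of the kind used in [20], [17]. Let $\kappa=1/2$ for pure DP and $\kappa=2/3$ for concentrated DP.

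*Theorem 4.3:* If $N\ge512g^{-\kappa}$, then $\mathcal E_\infty\ge c\rho\,g^\kappa$.

*Proof:* For pure DP, take $j=\lceil g^{-1/2}\rceil$ and $d=32j$. For concentrated DP, take $j=\lceil g^{-1/3}\rceil$ and $d=32j^2$. In both cases $djg\ge1$ and $d\le128g^{-\kappa}$. Put $n=4d\le N$. For $\zeta\in\{0,1\}^d$, let $P_\zeta=P[Q_\zeta]$, where

$$Q_\zeta=\frac12L_n+\frac1{2n}\mathbf 1\mathbf 1^T+\frac1{2n}\sum_{l=1}^d\zeta_l\,\phi_{d+l}\phi_{d+l}^T .$$

The last term annihilates $\mathbf 1$ and has norm at most $1/(2n)$, so $Q_\zeta$ is stochastic. Since $\|P_\zeta-P_0\|\le\rho/(8d)\le j\gamma/2$, (4) gives $D_2(\mathbb P_{P_\zeta}\|\mathbb P_{P_0})\le d/32$.

The eigenvalues $\frac12\cos(\pi l/n)$ with $d<l\le2d$ are more than $1/n$ apart, and $\phi_l(1)^2\ge1/n$ for these $l$. Each bit of $\zeta$ thus moves a mass of at least $1/n$ across an interval of length $\rho/(2n)$, and these intervals are disjoint. Comparing distribution functions,

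$$W(\mu_{P_\zeta},\mu_{P_{\zeta'}})\ge\frac\rho{2n^2}\|\zeta-\zeta'\|_1 .$$

Let $\hat\zeta$ minimize $W(\hat\mu,\mu_{P_\zeta})$, and let $S_\zeta$ be the event $\|\hat\zeta-\zeta\|_1\le d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. The average of $\mathbb P_{P_0}(S_\zeta)$ over $\zeta$ is therefore at most $e^{-d/8}$. By (1), some $\zeta$ satisfies

$$\mathbb P_{P_\zeta}(S_\zeta)\le e^{(d/32-d/8)/2}<\tfrac12 .$$

Outside $S_\zeta$, we have $W(\hat\mu,\mu_{P_\zeta})\ge\frac12W(\mu_{P_{\hat\zeta}},\mu_{P_\zeta})\ge\rho/(256d)$. ■

### C. Characterizing the Trade-off

We can now state the main result.

*Theorem 4.4:* Assume A1, $0<\epsilon\le1$ and $0<g\le1$. Let $\kappa=1/2$ for pure DP and $\kappa=2/3$ for concentrated DP. For $q\in\{1,2,\dots,\infty\}$, put

$$m_*=\min\{q+\ln(1/g),\ g^{-\kappa}\}.$$

Then $\mathcal E_q\le C\rho/m_*$ for every $N$, and $\mathcal E_q\ge c\rho/m_*$ whenever $N\ge512m_*$. Under pure DP, the upper bound is attained by adding topology-independent noise to the output of agent 1.

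*Proof:* Let $m$ be the largest power of two not exceeding $\min\{q,g^{-\kappa}\}$. Theorem 3.4 or Theorem 3.6 gives error at most $C\rho/m$. (In the concentrated case with $m<4$, use the trivial bound $2\rho$.) Proposition 3.2 gives error at most $C\rho/(1+\ln(1/g))$. The smaller of these bounds is at most $C\rho/m_*$.

If $m_*=g^{-\kappa}$, the lower bound follows from Theorem 4.3 and $\mathcal E_q\ge\mathcal E_\infty$. Otherwise, apply Theorem 4.2 with $m=q+1+\lfloor\ln(1/g)\rfloor$. Then $m\le2m_*\le N/3$ and $g^{1/m}\ge1/e$. ■

*Remark 4.5:*

- In a large network, a small error $\rho\delta$ requires $g\le e^{-c/\delta}$ when $q=1$. With the noise (9), $g\le c\delta^2$ suffices.
- The lower bounds cover all horizons and all estimators. In particular, the instrumental variable method suggested in [1] cannot remove the worst-case loss after a single impulse.
- The lower bounds persist if accuracy is required only when $(P,e_1)$ is controllable, with privacy still required on $\mathcal P$. Such topologies are dense, since the controllability determinant is a nonzero polynomial on any segment ending at $P[L_N]$. Both lower-bound proofs give a large error with probability at least $c$. By (1), (4) and continuity of $\mu_P$, this transfers to a nearby controllable topology.

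## V. Conclusion

We determined, up to absolute constants, how accurately the modal measure of a large symmetric consensus network can be estimated while its topology remains differentially private. Privatizing samples separately forces an inverse logarithmic error. Privacy itself forces only an error of order $\rho g^{1/2}$, or $\rho g^{2/3}$ under concentrated DP, and one agent can attain these rates from its own output. Our constants are not optimized and are not meant as numerical predictions for small networks. The sharp rate when $N$ is much smaller than $m_*$ remains open, as does the case of directed networks.
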